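\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[margin=1.1in]{geometry}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\SetKwInput{KwInput}{Input}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Assumption}{H.\!\!}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Setting}{Setting}[section]
\newtheorem{Approach}{Approach}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]

\def\d{\mathrm{d}}
\def\sE{\mathbb{E}} \def\sN{\mathbb{N}} \def\sP{\mathbb{P}}
\def\sR{\mathbb{R}} \def\sS{\mathbb{S}}
\def\cF{\mathcal{F}} \def\cG{\mathcal{G}} \def\cL{\mathcal{L}}
\def\cN{\mathcal{N}} \def\cO{\mathcal{O}}
\def\eps{\varepsilon}
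\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\Reg}{Reg}

\begin{document}

\title{A short proof of square-root regret for entropy-regularised
continuous-time linear-quadratic reinforcement learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
Szpruch, Treetanthiploet and Zhang proved that two entropy-regularised
algorithms for episodic continuous-time linear-quadratic reinforcement learning
have expected regrets $\cO(\sqrt N\ln N)$ and $\cO(\sqrt N(\ln N)\ln\ln N)$
after $N$ episodes. This work gives a short, self-contained proof of both
bounds, for the same algorithms, estimator and schedules. We bound the
estimation error by integrating the fourth root of the posterior density over
the parameter plane. This single step replaces the concentration of the Gram
matrix, the self-normalised martingale bound and the treatment of exceptional
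events in the original proof. It also removes a hypothesis: the grids on which
the exploration noise is sampled need not be fine, and one sample per episode
is enough.

\medskip
\noindent\textbf{Key words.}
Continuous-time reinforcement learning, linear-quadratic, entropy
regularisation, regret analysis, fractional likelihood, method of mixtures

\medskip
\noindent\textbf{AMS subject classifications.} 93E35, 49N10, 62M05, 62L05

\section{Introduction}

An agent who controls a linear system with unknown drift has to learn the drift
from the trajectories that it generates. Adding noise to the actions makes these
trajectories more informative, and it also makes them more expensive. The
\emph{regret}, which is the cost paid in excess of the optimum over all
episodes, measures how well the two effects are balanced.

\paragraph{Entropy regularisation and regret.}
In the relaxed control framework of \cite{WZZ}, the size of the noise is set by
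the weight of an entropy penalty. For finite-horizon linear-quadratic (LQ)
reinforcement learning (RL), Szpruch, Treetanthiploet and Zhang \cite{STZ} found
schedules of this weight with square-root regret, up to logarithms. They treat
one algorithm with an exploration reward and one with a proximal policy update.
These two bounds \cite[Theorems 2.3 and 2.4]{STZ} are the main result of that
paper.

Most of their proof concerns the accuracy of the estimated drift. The data are
collected adaptively, and the smallest eigenvalue of their Gram matrix may grow
only slightly faster than the fluctuations of its entries. In \cite{STZ} this
is handled by conditional Orlicz norms, a martingale Bernstein inequality and a
self-normalised bound, which are imported from \cite{STZ21}.

\paragraph{Main Contributions.}
We show that none of these tools is needed.
\begin{itemize}
\item We prove that the mean square error of the estimate after $m$ episodes is
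$\cO(\ln(m+1)/\Lambda_m)$, where $\Lambda_m$ is the total variance injected so
far (Proposition \ref{prop:estimate}). In each episode, the fourth root of the
likelihood ratio of a wrong parameter shrinks in mean. Integrating this fact over
the parameter gives the bound. The growth of the smallest eigenvalue of the
Gram matrix is never estimated.
\item We deduce both regret bounds of \cite{STZ}, and do so without the
restriction on the mesh size imposed there (Theorems \ref{thm:exploration} and
\ref{thm:MD}). The proof uses It\^o calculus, Gaussian integrals, the
inequalities of Jensen and Cauchy--Schwarz, and elementary estimates for ordinary
differential equations. No result of \cite{STZ} or \cite{STZ21} is invoked.
\end{itemize}
The remaining theorem of \cite{STZ} bounds the error made in executing a relaxed
policy. Our regret analysis does not use it. For completeness we give it a short
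proof as well (Theorem \ref{thm:execution}).

\paragraph{Related works.}
The model, the algorithms and the schedules are those of \cite{STZ}, and we are
not aware of another proof of its regret bounds. We keep two observations from
that paper: the Brownian noise excites the state on $[T/2,T]$, and the proximal
update can be handled by convexity. Execution errors for more general diffusions
are studied in \cite{JOZ}.

The ingredients of our argument are classical. Bounding estimators through
fractional moments of the likelihood ratio is the method of Ibragimov and
Has'minskii \cite{IH}. For diffusions, such moments are commonly estimated by
H\"older's inequality \cite{Kut}. Integrals of a fractional power of the
likelihood appear in the work of Walker and Hjort \cite{WH} and T.~Zhang
\cite{Zha}. Gaussian mixtures of exponential martingales underlie the
self-normalised inequalities of \cite{PKL,APS}, and error bounds of the form
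``logarithm over excitation'' go back to Lai and Wei \cite{LW}.

The work closest in spirit is that of Ziemann \cite{Zie}, who uses the Hellinger
distance to avoid lower-tail estimates for uncontrolled discrete-time
autoregressions; see also \cite{SZZMT}. His bound is in terms of a mutual
information, which is then controlled for finite or discretised model classes.
Here the policies change adaptively and the excitation vanishes. What we add is a
one-episode estimate that is linear in the injected variance on every grid,
together with a direct passage from it to the estimator, with no discretisation
of the parameter set.

\paragraph{Organisation of the paper:}
Section \ref{sec:main} recalls the learning problem, states the results and
compares the two proofs. Section \ref{sec:execution} proves the execution bound
and may be skipped. Section \ref{sec:regret} proves the regret bounds, using two
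calculus facts that are checked in Appendix \ref{app}.

\paragraph{Notation:}
Parameters are row vectors in $\sR^{1\times2}$, $|\cdot|$ is the Euclidean norm,
$\|\cdot\|_\infty$ is the supremum norm on $[0,T]$, and $\sS^2_+$ is the set of
symmetric positive definite $2\times2$ matrices. The constants $c,C>0$ may change
from line to line. They never depend on the time, the episode number or the
grids. We write $a\asymp b$ if $cb\le a\le Cb$.

\section{Problem formulation and main results}\label{sec:main}

\subsection{LQ-RL with Gaussian policies}

\paragraph{LQ control.}
Let $W$ be a Brownian motion and let $\theta^\star=(A^\star,B^\star)$. A policy
$\phi:[0,T]\times\sR\to\sR$ has the state process and cost
\begin{gather}
\d X_t=\big(A^\star X_t+B^\star\phi(t,X_t)\big)\,\d t+\bar\sigma_t\,\d W_t,
\qquad X_0=x_0,\label{eq:state}\\
J(\phi)=\sE\bigg[\int_0^Tf\big(t,X_t,\phi(t,X_t)\big)\,\d t+g(X_T)\bigg],
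\label{eq:cost}
\end{gather}
where $f(t,x,a)=Q_tx^2+2S_txa+R_ta^2+2p_tx+2q_ta$ and $g(x)=Mx^2+2\bar mx$.
The agent does not know $\theta^\star$, but knows a set $\Theta$ that contains
it. The assumptions are those of \cite{STZ}.

\begin{Assumption}\label{H1}
$T>0$, $M\ge0$ and $x_0,A^\star,B^\star,\bar m\in\sR$. The functions
$\bar\sigma,Q,S,R,p,q:[0,T]\to\sR$ are continuous, with $\bar\sigma>0$, $R>0$ and
$Q\ge S^2/R$.
\end{Assumption}

\begin{Assumption}\label{H2}
The set $\Theta\subset\sR^{1\times2}$ is compact and has $\theta^\star$ as an
interior point.
\end{Assumption}

For $\theta=(A,B)$, let $(P^\theta,\eta^\theta)$ solve the Riccati system (see
Lemma \ref{lem:calculus})
\begin{equation}\label{eq:riccati}
\begin{aligned}
\dot P+2AP+Q-(BP+S)^2/R&=0, & P_T&=M,\\
\dot\eta+A\eta+p-(BP+S)(B\eta+q)/R&=0, & \eta_T&=\bar m,
\end{aligned}
\end{equation}
and put
\begin{equation}\label{eq:gain}
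\kappa^\theta=(k^\theta,K^\theta)\coloneqq
-R^{-1}\big(B\eta^\theta+q,\;BP^\theta+S\big).
\end{equation}
We write $\kappa^\star=(k^\star,K^\star)$ for $\kappa^{\theta^\star}$. The optimal
policy is $\phi^\star(t,x)=k^\star_t+K^\star_tx$ \cite[Chapter 6]{YZ}.

\begin{Definition}
Let $k,K$ and $\lambda\ge0$ be bounded measurable functions on $[0,T]$. We write
$\nu\sim\cG(k,K,\lambda)$ for the Gaussian policy
$\nu(t,x)=\cN(k_t+K_tx,\lambda_t^2)$.
\end{Definition}

\subsection{Policy construction via entropy regularisation}

Let $\nu^m\sim\cG(k^m,K^m,\lambda^m)$ be the policy in episode $m$, and write
$\kappa^m=(k^m,K^m)$. Given an estimate $\theta_m$ and a weight $\varrho_m>0$, the
next policy is computed in \cite{STZ} by one of two explicit rules. Only the
formulas will matter below.

\begin{Approach}[Exploration reward]
Rewarding the entropy of the policy with weight $\varrho_m$ leads to
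\begin{equation}\label{eq:update1}
\kappa^{m+1}=\kappa^{\theta_m},\qquad(\lambda^{m+1})^2=\frac{\varrho_m}{2R}.
\end{equation}
\end{Approach}

\begin{Approach}[Proximal policy update]
Penalising the Hamiltonian by $\varrho_m$ times the relative entropy with respect
to $\nu^m$ leads to
\begin{equation}\label{eq:update2}
\kappa^{m+1}=h^m\kappa^{\theta_m}+(1-h^m)\kappa^m,\quad
(\lambda^{m+1})^{-2}=(\lambda^m)^{-2}+\frac{2R}{\varrho_m},\quad
h^m=\frac{2R}{2R+\varrho_m(\lambda^m)^{-2}}.
\end{equation}
\end{Approach}

\subsection{Execution of a Gaussian policy}

\begin{Definition}\label{def:execution}
Let $\pi=\{0=t_0<\dots<t_n=T\}$ be a grid with mesh size $|\pi|$, and let
$(\zeta_i)$ be standard normal variables, independent of each other and of $W$.
The execution of $\nu\sim\cG(k,K,\lambda)$ on $\pi$ is the randomised policy
\[
\varphi(t,x)=k_t+K_tx+\lambda_t\xi_t,\qquad
\xi_t=\sum_{i=0}^{n-1}\zeta_i\mathbf 1_{[t_i,t_{i+1})}(t).
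\]
Its cost $J(\varphi)$ is given by \eqref{eq:state}--\eqref{eq:cost} with
$\varphi$ in place of $\phi$, the expectation being conditional on $\xi$.
\end{Definition}

With $\Phi_{t,s}=\exp\int_s^t(A^\star+B^\star K_r)\,\d r$, variation of constants
shows that the state under $\varphi$ is
\begin{equation}\label{eq:explicit}
X_t=\Phi_{t,0}x_0+\int_0^t\Phi_{t,s}B^\star(k_s+\lambda_s\xi_s)\,\d s
+\int_0^t\Phi_{t,s}\bar\sigma_s\,\d W_s .
\end{equation}
The relaxed cost $\widetilde J(\nu)$ is defined by averaging the drift and the
running cost over $a\sim\nu(t,X_t)$. The drift is linear in $a$, so
$\widetilde J(\nu)=J(\phi)+\int_0^TR_t\lambda_t^2\,\d t$ with
$\phi(t,x)=k_t+K_tx$. The following is \cite[Theorem 2.2]{STZ}.

\begin{Theorem}\label{thm:execution}
Suppose (H.\ref{H1}) holds. Let $\nu\sim\cG(k,K,\lambda)$ and
$l=\|\lambda\|_\infty$. There is a constant $C$, determined by the sup-norms of
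$k$, $K$ and the coefficients in (H.\ref{H1}), with the following properties.
\begin{enumerate}[(1)]
\item If $\varphi$ executes $\nu$ on $\pi$ and $\delta\in(0,1)$, then
$|J(\varphi)-\widetilde J(\nu)|\le C\sqrt{|\pi|}\,l(1+l)(1+\ln\frac1\delta)$ with
probability at least $1-\delta$.
\item If $\varphi^n$ executes $\nu$ on $\{iT/n\}_{i=0}^n$ for each $n$, then almost
surely $|J(\varphi^n)-\widetilde J(\nu)|\le Cn^{-1/2}(\ln n)\,l(1+l)$ for all
large $n$.
\item If $\varphi$ executes $\nu$ on $\pi$, then
$|\sE[J(\varphi)-\widetilde J(\nu)]|\le C|\pi|l^2$.
\end{enumerate}
\end{Theorem}

\subsection{Regularising weights and regret bounds}\label{sec:results}

\paragraph{Learning framework.}
In episode $m$ the agent executes $\nu^m$ on a grid $\pi_m$. That is, it applies
$\varphi^m(t,x)=k^m_t+K^m_tx+\lambda^m_t\xi^m_t$, with $\xi^m$ as in Definition
\ref{def:execution}, and observes
\begin{equation}\label{eq:episode}
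\d X^m_t=\theta^\star Z^m_t\,\d t+\bar\sigma_t\,\d W^m_t,\qquad X^m_0=x_0,
\qquad Z^m_t=\big(X^m_t,\,\varphi^m(t,X^m_t)\big)^\top.
\end{equation}
The Brownian motions and the normal variables of all episodes are mutually
independent. Let $\cF_m$ be the completed $\sigma$-algebra generated by
$(X^n,\xi^n)_{n\le m}$.

\paragraph{Bayesian inference.}
Fix $\theta_0\in\sR^{1\times2}$ and $V_0\in\sS^2_+$. Under the prior
$\cN(\theta_0,V_0)$, the posterior after $m\ge0$ episodes is
$\cN(\hat\theta_m,G_m^{-1})$, where
\begin{equation}\label{eq:posterior}
G_m=V_0^{-1}+\sum_{n=1}^m\int_0^T\frac{Z^n_t(Z^n_t)^\top}{\bar\sigma_t^2}\,\d t,
\qquad
\hat\theta_mG_m=\theta_0V_0^{-1}
+\sum_{n=1}^m\int_0^T\frac{(Z^n_t)^\top}{\bar\sigma_t^2}\,\d X^n_t .
\end{equation}
For $m\ge1$ the agent uses the truncated estimate
\begin{equation}\label{eq:truncate}
\theta_m=\Pi_\Theta(\hat\theta_m,G_m^{-1}).
\end{equation}
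Here $\Pi_\Theta:\sR^{1\times2}\times\sS^2_+\to\Theta$ is any measurable map with
$\Pi_\Theta(\theta,V)=\theta$ whenever $\theta\in\Theta$.

\paragraph{Performance measure.}
Let $J(\varphi^m)$ be the expected cost of episode $m$ given $\cF_{m-1}$ and
$\xi^m$. The regret is
\[
\Reg(N)=\sum_{m=1}^N\big(J(\varphi^m)-J(\phi^\star)\big).
\]

\paragraph{Regret bounds.}
In both algorithms below, $\nu^1\sim\cG(k^1,K^1,\lambda^1)$ is any deterministic
policy with continuous coefficients and $\lambda^1>0$. This covers the choices in
\cite{STZ}, namely $\kappa^1=\kappa^{\theta_0}$ with
$\lambda^1=\sqrt{\varrho_0/(2R)}$ or $\lambda^1=\varrho_0$. The constants may
depend on the data in (H.\ref{H1})--(H.\ref{H2}) and on
$\theta_0,V_0,\varrho_0,\nu^1$.

\medskip
\begin{algorithm}[H]
\DontPrintSemicolon
\caption{Exploration reward \cite{STZ}}\label{alg:exploration}
\KwInput{$\theta_0$, $V_0$, $\Pi_\Theta$, $\nu^1$, weights $(\varrho_m)$ and grids $(\pi_m)$.}
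\For{$m=1,2,\dots$}{
Run one episode, executing $\nu^m$ on $\pi_m$.\;
Form $\theta_m$ by \eqref{eq:truncate}, and then $\nu^{m+1}$ by \eqref{eq:update1}.\;}
\end{algorithm}

\begin{Theorem}\label{thm:exploration}
Suppose (H.\ref{H1}) and (H.\ref{H2}) hold. Let $\varrho_0>0$ and
$\varrho_m=\varrho_0m^{-1/2}\ln(m+1)$ for $m\in\sN$. There is a constant $C$ such
that, for every choice of grids, Algorithm \ref{alg:exploration} satisfies
\[
\sE[\Reg(N)]\le C\sqrt N\ln N,\qquad N\ge2 .
\]
\end{Theorem}

\begin{algorithm}[H]
\DontPrintSemicolon
\caption{Proximal policy update \cite{STZ}}\label{alg:MD}
\KwInput{$\theta_0$, $V_0$, $\Pi_\Theta$, $\nu^1$, weights $(\varrho_m)$ and grids $(\pi_m)$.}
\For{$m=1,2,\dots$}{
Run one episode, executing $\nu^m$ on $\pi_m$.\;
Form $\theta_m$ by \eqref{eq:truncate}, and then $\nu^{m+1}$ by \eqref{eq:update2}.\;}
\end{algorithm}

\begin{Theorem}\label{thm:MD}
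Suppose (H.\ref{H1}) and (H.\ref{H2}) hold. Let $\varrho_0>0$ and
$\varrho_m=\varrho_0m^{1/2}\ln(m+1)$ for $m\in\sN$. There is a constant $C$ such
that, for every choice of grids, Algorithm \ref{alg:MD} satisfies
\[
\sE[\Reg(N)]\le C\sqrt N(\ln N)\ln\ln N,\qquad N\ge3 .
\]
\end{Theorem}

These are Theorems 2.3 and 2.4 of \cite{STZ} without the hypothesis that
$\sup_m|\pi_m|$ is small.

\subsection{Discussions}

\paragraph{Idea of the proof.}
Let $F_m(u)$ be the posterior density at $\theta^\star+u$ divided by its value at
$\theta^\star$, and let $\psi(u)=\min(|u|^2,1)$. For some $\gamma>0$, the first
$m$ episodes multiply the mean of $F_0(u)^{1/4}$ by at most
$e^{-\gamma\Lambda_m\psi(u)}$. Hence
$\int e^{\gamma\Lambda_m\psi(u)}F_m(u)^{1/4}\,\d u$ has bounded mean. But
$F_m^{1/4}$ is a Gaussian bump centred at $\hat\theta_m-\theta^\star$, whose mass
is at least of order $1/m$. So $\Lambda_m\psi(\hat\theta_m-\theta^\star)$ is at
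most of order $\ln m$.

\paragraph{Comparison with the original proof.}
The regret analysis of \cite{STZ} consists of twelve lemmas and propositions, and
rests on the execution theorem and on the concentration results of \cite{STZ21}.
Its statistical part (Propositions 4.1, 4.2, 4.7 and 4.12 and Lemma 4.3 there)
becomes Lemma \ref{lem:episode} and Proposition \ref{prop:estimate} below. The
execution theorem and the perturbation analysis of the cost give way to the usual
completion of squares. The recursion for the proximal update (Lemma 4.9 and
Proposition 4.10 there) becomes one application of Jensen's inequality.

\paragraph{The role of the mesh size.}
Fine grids make $J(\varphi)$ close to $\widetilde J(\nu)$, but the regret does not
involve $\widetilde J(\nu)$. In \cite{STZ} they also serve to make the
correlation between $X_t$ and $\xi_t$ small. The proof of \eqref{eq:variance}
below allows any such correlation, because the Brownian part of $X_t$ cannot be
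cancelled by $\xi$.

\section{Proof of Theorem \ref{thm:execution}}\label{sec:execution}

\begin{proof}
Put $D=J(\varphi)-\widetilde J(\nu)$. We may assume $l>0$, since otherwise $D=0$.
By \eqref{eq:explicit}, passing from $\phi(t,x)=k_t+K_tx$ to $\varphi$ adds
\[
Y_t=\int_0^t\Phi_{t,s}B^\star\lambda_s\xi_s\,\d s
\qquad\text{and}\qquad U_t=K_tY_t+\lambda_t\xi_t
\]
to the state and the action, respectively. The state under $\phi$ is independent
of $\xi$, and its mean $\bar x_t$ is bounded by $C$. Expanding the quadratic
functions $f$ and $g$ gives
\[
D=\int_0^T\Big(f_xY_t+f_aU_t+Q_tY_t^2+2S_tY_tU_t+R_t(U_t^2-\lambda_t^2)\Big)\d t
+g'(\bar x_T)Y_T+MY_T^2,
\]
where the derivatives $f_x,f_a$ are taken at $(t,\bar x_t,\phi(t,\bar x_t))$. Thus
the integrand is a combination of $Y_t$, $Y_t^2$, $\lambda_t\xi_tY_t$,
$\lambda_t\xi_t$ and $\lambda_t^2(\xi_t^2-1)$, with deterministic coefficients
bounded by $C$.

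For a bounded deterministic function $h$, independence of the $\zeta_i$ yields
\begin{equation}\label{eq:L2}
\sE\Big[\Big(\int_0^Th_t\xi_t\,\d t\Big)^2\Big]
=\frac12\,\sE\Big[\Big(\int_0^Th_t(\xi_t^2-1)\,\d t\Big)^2\Big]
=\sum_i\Big(\int_{t_i}^{t_{i+1}}h_t\,\d t\Big)^2\le T|\pi|\,\|h\|_\infty^2 .
\end{equation}
So $Y_t$ is a centred Gaussian variable with variance at most $C|\pi|l^2$.
Moreover $|\sE[\xi_tY_t]|\le C|\pi|l$, as $\sE[\xi_t\xi_s]=0$ for $|t-s|>|\pi|$.
This proves (3). The same variance bound, \eqref{eq:L2}, $|\pi|\le T$ and the
inequalities of Minkowski and Cauchy--Schwarz give
\[
\sE[D^2]^{1/2}\le\tau\coloneqq C\sqrt{|\pi|}\,l(1+l).
\]

Now $D$ is a polynomial of degree at most two in $(\zeta_i)$. Diagonalising its
quadratic part, we get $D-\sE[D]=\sum_i\big(a_i\chi_i+b_i(\chi_i^2-1)\big)$, with
independent standard normal $\chi_i$ and $\sum_i(a_i^2+2b_i^2)\le\tau^2$. For
$|b|\le1/4$,
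\[
\sE\big[e^{a\chi_i+b(\chi_i^2-1)}\big]
=(1-2b)^{-1/2}e^{-b+a^2/(2-4b)}\le e^{a^2+2b^2}.
\]
Hence $\sE[e^{|D-\sE[D]|/(4\tau)}]\le2e^{1/16}\le e$. Since $|\sE[D]|\le\tau$,
Markov's inequality shows that $\sP\big(|D|>5\tau(1+\ln\frac1\delta)\big)\le\delta$,
which is (1). Taking $\delta=n^{-2}$ and applying the Borel--Cantelli lemma
gives (2).
\end{proof}

\section{Regret analysis for episodic learning}\label{sec:regret}

\subsection{Analysis of general randomised policies}

We first consider a class of policies that contains those of both algorithms.

\begin{Setting}\label{setting}
Conditions (H.\ref{H1}) and (H.\ref{H2}) hold. For each $m\in\sN$, $\kappa^m$ is
$\cF_{m-1}\otimes\mathcal B([0,T])$-measurable, $\lambda^m\ge0$ is deterministic,
and $\pi_m$ is any grid. There is a constant $L$ such that $|\kappa^m_t|\le L$ and
$\lambda^m_t\le L$ for all $m$ and $t$. We put
\[
\ell_m=\inf_{t\in[0,T]}(\lambda^m_t)^2,\qquad
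\Lambda_m=\sum_{n=1}^m\ell_n,\qquad \psi(u)=\min(|u|^2,1).
\]
\end{Setting}

Conditionally on $\cF_{m-1}$, the coefficients of $\varphi^m$ are fixed and $X^m$
is given by \eqref{eq:explicit}, with $c\le\Phi_{t,s}\le C$. So
$(X^m_t,\xi^m_t)$ is conditionally Gaussian, and
\begin{equation}\label{eq:moment}
\sE\big[|Z^m_t|^2\mid\cF_{m-1}\big]\le C .
\end{equation}
For $u\in\sR^{1\times2}$, define the likelihood ratio of $\theta^\star+u$ against
$\theta^\star$ in episode $m$:
\[
\cL_m(u)=\exp\bigg(\int_0^T\frac{uZ^m_t}{\bar\sigma_t}\,\d W^m_t
-\frac12\int_0^T\Big(\frac{uZ^m_t}{\bar\sigma_t}\Big)^2\d t\bigg).
\]

\begin{Lemma}\label{lem:episode}
In Setting \ref{setting}, there is $\gamma>0$ such that for all $m\in\sN$ and
$u\in\sR^{1\times2}$,
\[
\sE\big[\cL_m(u)^{1/4}\mid\cF_{m-1}\big]\le e^{-\gamma\ell_m\psi(u)} .
\]
\end{Lemma}

\begin{proof}
We drop the index $m$. Expectations and standard deviations ($\sd$) are
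conditional on $\cF_{m-1}$, and the constants do not depend on $u=(u_1,u_2)$.

Let $t\in[T/2,T)$ and $b=u_1+u_2K_t$, so that
$uZ_t=bX_t+u_2k_t+u_2\lambda_t\xi_t$. The stochastic integral in
\eqref{eq:explicit} is independent of $\xi$ and has variance at least $c$.
Therefore $|b|\le C\sd(uZ_t)$. By the triangle inequality and \eqref{eq:moment},
\[
|u_2|\lambda_t=\sd(uZ_t-bX_t)\le\sd(uZ_t)+|b|\sd(X_t)\le C\sd(uZ_t).
\]
Since $\lambda_t|u|\le L|b|+(1+L)|u_2|\lambda_t$, it follows that
\begin{equation}\label{eq:variance}
\sd(uZ_t)^2\ge c\,\ell\,|u|^2,\qquad t\in[T/2,T).
\end{equation}

Let $\Gamma=\int_0^T(uZ_t/\bar\sigma_t)^2\,\d t$. Then
$\cL(u)^{1/4}=\cL(u/2)^{1/2}e^{-\Gamma/16}$. We have $\sE[\cL(u/2)]\le1$, because a
nonnegative local martingale is a supermartingale. With
$\beta=T/(16\|\bar\sigma\|_\infty^2)$, we also have
$\Gamma/8\ge\frac2T\int_{T/2}^T\beta(uZ_t)^2\,\d t$. The Cauchy--Schwarz
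inequality, followed by Jensen's inequality in $t$, gives
\[
\sE\big[\cL(u)^{1/4}\big]^2\le\sE\big[e^{-\Gamma/8}\big]
\le\frac2T\int_{T/2}^T\sE\big[e^{-\beta(uZ_t)^2}\big]\,\d t
\le\big(1+c\,\ell\,\psi(u)\big)^{-1/2}.
\]
The last step uses \eqref{eq:variance} and the fact that, for $U\sim\cN(\mu,s^2)$,
\[
\sE\big[e^{-\beta U^2}\big]=(1+2\beta s^2)^{-1/2}e^{-\beta\mu^2/(1+2\beta s^2)}
\le(1+2\beta s^2)^{-1/2}.
\]
As $\ell\,\psi(u)\le L^2$ and $\ln(1+x)\ge x/(1+x)$, the claim holds with
$\gamma=c/(4+4cL^2)$.
\end{proof}

Integrating this estimate over $u$ gives the accuracy of the estimator.

\begin{Proposition}\label{prop:estimate}
In Setting \ref{setting},
$\Lambda_m\,\sE[|\theta_m-\theta^\star|^2]\le C\ln(m+1)$ for all $m\in\sN$.
\end{Proposition}

\begin{proof}
For $m\ge0$, let $\hat u_m=\hat\theta_m-\theta^\star$ and
\[
F_m(u)=\exp\Big(\hat u_mG_mu^\top-\tfrac12uG_mu^\top\Big),\qquad
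I_m=\int_{\sR^{1\times2}}e^{\gamma\Lambda_m\psi(u)}F_m(u)^{1/4}\,\d u .
\]
Inserting \eqref{eq:episode} into \eqref{eq:posterior} gives
$\hat u_mG_m=\hat u_{m-1}G_{m-1}+\int_0^T\bar\sigma_t^{-1}(Z^m_t)^\top\d W^m_t$.
Thus $F_m=F_{m-1}\cL_m$, which is Bayes' rule. Since $F_{m-1}(u)$ is
$\cF_{m-1}$-measurable, Lemma \ref{lem:episode} and Tonelli's theorem yield
\[
\sE[I_m]\le\sE[I_{m-1}]\le\dots\le I_0 .
\]
The constant $I_0$ is finite because $G_0=V_0^{-1}$ is positive definite.

For a lower bound on $I_m$, substitute $u=\hat u_m+y$. Completing the square,
\[
F_m(\hat u_m+y)=\exp\Big(\tfrac12\hat u_mG_m\hat u_m^\top-\tfrac12yG_my^\top\Big)
\ge\exp\Big(-\tfrac12|y|^2\tr G_m\Big).
\]
If $y\hat u_m^\top\ge0$, then $\psi(\hat u_m+y)\ge\psi(\hat u_m)$. Keeping only
these $y$, and using the symmetry $y\mapsto-y$, we obtain
\[
I_m\ge e^{\gamma\Lambda_m\psi(\hat u_m)}\cdot
\frac12\int_{\sR^{1\times2}}e^{-|y|^2\tr G_m/8}\,\d y
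\ge\frac{e^{\gamma\Lambda_m\psi(\hat u_m)}}{\tr G_m}.
\]
By \eqref{eq:moment}, $\sE[\tr G_m]\le Cm$ for $m\ge1$. The inequalities of Jensen
and Cauchy--Schwarz now give
\[
\exp\Big(\tfrac\gamma2\Lambda_m\sE[\psi(\hat u_m)]\Big)
\le\sE\big[\sqrt{I_m\tr G_m}\,\big]
\le\sqrt{\sE[I_m]\,\sE[\tr G_m]}\le C\sqrt m ,
\]
and so $\Lambda_m\sE[\psi(\hat u_m)]\le C\ln(m+1)$.

Finally, choose $r\in(0,1]$ such that $\Theta$ contains the closed ball of radius
$r$ about $\theta^\star$. If $|\hat u_m|\le r$, then
$|\theta_m-\theta^\star|^2=\psi(\hat u_m)$. Otherwise $\psi(\hat u_m)\ge r^2$,
while $|\theta_m-\theta^\star|\le\operatorname{diam}\Theta$. In both cases
$|\theta_m-\theta^\star|^2\le C\psi(\hat u_m)$.
\end{proof}

The cost of one episode follows from the classical completion of squares
\cite[Chapter 6]{YZ}.

\begin{Proposition}\label{prop:cost}
In Setting \ref{setting}, for all $m\in\sN$,
\[
\sE\big[J(\varphi^m)-J(\phi^\star)\big]
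\le C\int_0^T\Big(\sE\big[|\kappa^m_t-\kappa^\star_t|^2\big]+(\lambda^m_t)^2\Big)\d t .
\]
\end{Proposition}

\begin{proof}
Let $v(t,x)=P^{\theta^\star}_tx^2+2\eta^{\theta^\star}_tx$. By \eqref{eq:riccati}
and \eqref{eq:gain}, $v(T,\cdot)=g$ and
\[
\partial_tv+(A^\star x+B^\star a)\,\partial_xv+f(t,x,a)
=R_t\big(a-\phi^\star(t,x)\big)^2-R_t(k^\star_t)^2 .
\]
Apply It\^o's formula to $v(t,X^m_t)$. The stochastic integral has mean zero by
\eqref{eq:moment}, so
\[
\sE[J(\varphi^m)]=v(0,x_0)
+\int_0^T\big(\bar\sigma_t^2P^{\theta^\star}_t-R_t(k^\star_t)^2\big)\d t
+\sE\int_0^TR_t\big|(\varphi^m-\phi^\star)(t,X^m_t)\big|^2\d t .
\]
The same computation for $\phi^\star$ shows that the first two terms add up to
$J(\phi^\star)$. In the last term,
\[
\big|(\varphi^m-\phi^\star)(t,X^m_t)\big|^2
\le2|\kappa^m_t-\kappa^\star_t|^2\big(1+|X^m_t|^2\big)+2(\lambda^m_t\xi^m_t)^2 .
\]
Conditioning on $\cF_{m-1}$ and using \eqref{eq:moment} completes the proof.
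\end{proof}

We also need two calculus facts, which are proved in Appendix \ref{app}.

\begin{Lemma}\label{lem:calculus}
Suppose (H.\ref{H1}) holds.
\begin{enumerate}[(1)]
\item For every $\theta$, the system \eqref{eq:riccati} has a unique solution on
$[0,T]$. The map $\theta\mapsto\kappa^\theta\in C([0,T];\sR^2)$ is Lipschitz on
bounded sets.
\item For each fixed $a\in\sR$,
$\sum_{n=1}^mn^{-1/2}\ln^a(n+1)\asymp m^{1/2}\ln^a(m+1)$ for $m\in\sN$.
\end{enumerate}
\end{Lemma}

Put $\eps_m=m^{-1/2}\ln(m+1)$. We shall see that both algorithms satisfy Setting
\ref{setting} with $(\lambda^m_t)^2\asymp\eps_m$. In that case
$\Lambda_m\asymp\sqrt m\ln(m+1)$ by Lemma \ref{lem:calculus}(2). Lemma
\ref{lem:calculus}(1) and Proposition \ref{prop:estimate} then give
\begin{equation}\label{eq:rate}
\sE\big[\|\kappa^{\theta_m}-\kappa^\star\|_\infty^2\big]
\le C\,\sE\big[|\theta_m-\theta^\star|^2\big]\le Cm^{-1/2},\qquad m\in\sN .
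\end{equation}
To verify the setting, note that $\theta_m$ is $\cF_m$-measurable and lies in
$\Theta$. By Lemma \ref{lem:calculus}(1), $\kappa^{\theta_m}$ is therefore
$\cF_m\otimes\mathcal B([0,T])$-measurable and bounded uniformly in $m$.

\subsection{Regret analysis of Algorithm \ref{alg:exploration}}

\begin{proof}[Proof of Theorem \ref{thm:exploration}]
By \eqref{eq:update1}, $\kappa^{m+1}=\kappa^{\theta_m}$ and
$(\lambda^{m+1}_t)^2=\varrho_0\eps_m/(2R_t)\asymp\eps_{m+1}$, while
$(\lambda^1_t)^2\asymp\eps_1$. So Setting \ref{setting} and \eqref{eq:rate} hold.
By Proposition \ref{prop:cost} and Lemma \ref{lem:calculus}(2), for $N\ge2$,
\[
\sE[\Reg(N)]\le C\sum_{m=1}^N\big(m^{-1/2}+\eps_m\big)\le C\sqrt N\ln N .\qedhere
\]
\end{proof}

\begin{Remark}
Proposition \ref{prop:estimate} asks for no minimal growth of $\Lambda_m$, so other
schedules need no further work. For $\varrho_m=\varrho_0\sqrt{\ln(m+1)/m}$ it gives
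$\sE[|\theta_m-\theta^\star|^2]\le C\varrho_m$. The expected regret of Algorithm
\ref{alg:exploration} is then $\cO(\sqrt{N\ln N})$.
\end{Remark}

\subsection{Regret analysis of Algorithm \ref{alg:MD}}

\begin{proof}[Proof of Theorem \ref{thm:MD}]
Let $w^m=(\lambda^m)^{-2}$. In \eqref{eq:update2} we have
$w^{m+1}h^m=2R/\varrho_m$ and $w^{m+1}(1-h^m)=w^m$. The update therefore
telescopes:
\[
w^m=w^1+\sum_{n=1}^{m-1}\frac{2R}{\varrho_n},\qquad
w^m\kappa^m=w^1\kappa^1+\sum_{n=1}^{m-1}\frac{2R}{\varrho_n}\,\kappa^{\theta_n}.
\]
The first identity and Lemma \ref{lem:calculus}(2) with $a=-1$ give
$(\lambda^m_t)^2=1/w^m_t\asymp\eps_m$. The second shows that $\kappa^m_t$ is a
convex combination of $\kappa^1_t$ and $(\kappa^{\theta_n}_t)_{1\le n<m}$, with
deterministic weights. So Setting \ref{setting} and \eqref{eq:rate} hold. By
Jensen's inequality, for $N\ge3$ and $m\le N$,
\begin{align*}
\sE\big[|\kappa^m_t-\kappa^\star_t|^2\big]
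&\le\frac1{w^m_t}\bigg(w^1_t|\kappa^1_t-\kappa^\star_t|^2
+\sum_{n=1}^{m-1}\frac{2R_t}{\varrho_n}\,
\sE\big[|\kappa^{\theta_n}_t-\kappa^\star_t|^2\big]\bigg)\\
&\le C\eps_m\bigg(1+\sum_{n=1}^{N}\frac1{n\ln(n+1)}\bigg)\le C\eps_m\ln\ln N .
\end{align*}
Proposition \ref{prop:cost} and Lemma \ref{lem:calculus}(2) now yield
\[
\sE[\Reg(N)]\le C(\ln\ln N)\sum_{m=1}^N\eps_m\le C\sqrt N(\ln N)\ln\ln N .\qedhere
\]
\end{proof}

\appendix
\section{Proof of the technical lemma}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:calculus}]
(1) Let $\theta$ range over a bounded set. In reversed time, $P^\theta$ starts
from $M\ge0$ and has derivative $2AP+Q-(BP+S)^2/R$. This expression is locally
Lipschitz in $P$, is nonnegative at $P=0$, and is at most $2AP+Q$. Comparison and
Gronwall's inequality give $0\le P^\theta\le C$, so $P^\theta$ exists on $[0,T]$
and is unique. The equation for $\eta^\theta$ is then linear with bounded
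coefficients, so it has a unique solution, and $|\eta^\theta|\le C$. The vector
field in \eqref{eq:riccati} is Lipschitz in $(\theta,P,\eta)$ on bounded sets,
uniformly in $t$. By Gronwall's inequality again,
\[
\|P^\theta-P^{\theta'}\|_\infty+\|\eta^\theta-\eta^{\theta'}\|_\infty
\le C|\theta-\theta'|,
\]
and the claim follows from \eqref{eq:gain}.

(2) If $n\le m$ and $(n+1)^2\ge m+1$, then
$\frac12\ln(m+1)\le\ln(n+1)\le\ln(m+1)$. These indices include all
$n\in[m/2,m]$, so their contribution is $\asymp m^{1/2}\ln^a(m+1)$. The other
indices satisfy $n<\sqrt m$. They contribute at most
$Cm^{1/4}(1+\ln^a(m+1))\le Cm^{1/2}\ln^a(m+1)$.
\end{proof}

\end{document}
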